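\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\co{\mathop{\rm co}}
\def\clco{\mathop{\overline{\rm co}}}
\def\cl{\mathop{\rm cl}}
\def\cone{\mathop{\rm cone}}
\def\h{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\bf FINITE RELAXATION FORMULAS FOR CONTROLLED POLYHEDRAL SWEEPING PROCESSES: THE THRESHOLD OF THREE ACTIVE FACETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We consider Bolza problems for a perturbed sweeping process over a polyhedron with controlled normals and offsets. The running cost may be nonconvex in the velocities. It is coercive and satisfies a Lipschitz condition of power growth, and no bound on the control rates is prescribed. We ask whether the integrand of the lower semicontinuous relaxation is given by a finite-dimensional formula, as it is in classical optimal control. When the active normals are positively linearly independent, the answer depends on their number. For one, two, and three active facets we give explicit formulas, which turn semialgebraic data into a semialgebraic relaxed integrand. At every such state with at least four distinct active normals we construct a polynomial cost whose relaxed integrand vanishes exactly on a convex polygon with infinitely many vertices. This integrand is not definable in any o-minimal structure.\\[1ex]
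{\em Key words.} Optimal control, Sweeping process, Relaxation, Controlled polyhedra, Semialgebraic functions\\[1ex]
{\em AMS Subject Classifications}: 49J45; 49J53; 34A60; 14P10}

\section{Problem Formulation and Initial Discussions}\label{intro}

Moreau's sweeping process describes a particle that is pushed along by a moving convex set. Cao, Colombo, Mordukhovich, and Nguyen \cite{ccmn} studied the following optimal control problem $(P)$, in which the set and an external force are both controlled:
\begin{equation}\label{cost}
\mbox{minimize }\;J[z,u]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(t,z(t),\dot z(t),u(t)\big)dt
\end{equation}
over arcs $z=(x,a,b)\in W^{1,2}([0,T];\R^n\times\R^{mn}\times\R^m)$ with $z(0)=z_0$ and measurable controls $u(t)\in U\subset\R^d$. The constraints are $\|a_i(t)\|=1$ for all $i$ and
\begin{equation}\label{sweep}
\dot x(t)\in-N\big(x(t);C(t)\big)+g\big(x(t),u(t)\big)\;\mbox{ a.e.},\quad C(t):=\big\{x\,\big|\;\la a_i(t),x\ra\le b_i(t),\;i=1,\ldots,m\big\},
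\end{equation}
where $N$ is the normal cone of convex analysis. We call the $m$ inequalities the {\em facets} of $C(t)$.

The discrete approximations in \cite{ccmn} apply to minimizers that are stable under passage to a convexified problem $(R)$. The integrand of $(R)$ is obtained by restricting $\ell$ to the velocities allowed by \eqref{sweep} and taking the closed convex envelope in $(\dot z,u)$. Such convexified problems are also used in \cite{ccmn2,cm,cmnp,chhm}. Relaxation theorems for other classes of controlled sweeping processes were proved in \cite{et,tol}. General relaxation stability is stated as an open question in \cite{cm}, and it is conjectured for strong local minimizers of $(P)$ in \cite[Section~3]{ccmn}.

Convexification overlooks the fact that a facet can push only while it touches the particle. This restricts the velocities in a fast oscillation, and at a corner it also restricts their {\em order}. Hence the integrand $L$ of the lower semicontinuous envelope of $J$ need not be that of $(R)$. The practical merit of convexification, however, is that it is a finite-dimensional operation, by Carath\'eodory's theorem. So we ask:

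\begin{center}
{\em How many facets can meet before $L$ ceases to have a finite-dimensional formula?}
\end{center}

To give a negative answer a precise meaning, observe that finitely many algebraic operations, closures, and infima or suprema over finitely many real variables preserve semialgebraicity. More generally, they preserve definability in any o-minimal structure. Under the standing assumptions of Section~\ref{prel}, and at states where the active normals are positively linearly independent, we prove the following.\\[1ex]
{\bf(i)} With {\em at most three} active facets, $L$ has an explicit finite-dimensional formula (Theorem~\ref{finite}). One facet requires a single convexification, two facets require two nested ones, and three facets require a minimization over paths with seven steps followed by a convexification. This covers every state in $\R^3$ with linearly independent active normals, whatever $m$ is.\\[1ex]
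{\bf(ii)} At every state with {\em at least four} distinct active normals, and for all $g$ and $U$, there is a polynomial cost for which $L$ is not definable in any o-minimal structure (Theorem~\ref{four}). Such states exist in every dimension $n\ge2$, and with linearly independent normals when $n\ge4$.\\[1ex]
To our knowledge, the formulas for two and three facets and this threshold are new.

Several related ideas come from other areas. Integral representations of relaxed functionals on curves with discontinuous integrands were studied in \cite{abv}. The representation needed here is proved by the blow-up method of \cite{fm}, together with the device of prescribing the slacks and recovering $b$ from them, which is taken from the proof of \cite[Theorem~4.1]{ccmn}. Our dual object is a version of the Ma\~n\'e potential of weak KAM theory \cite{fs}. The one-facet formula parallels the tangential Hamiltonians of control on stratified domains \cite{bc,bh}. Explicit solutions of scale-invariant path problems in a quadrant appear in large deviations theory \cite{adh}. Faces of an orthant were used to test counters for zero in the undecidability proof of \cite{gk}, and our four-facet construction borrows that idea.

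Section~\ref{prel} contains the assumptions and notation. Section~\ref{loops} describes $L$ by loops with arbitrarily many steps. Sections~\ref{three} and \ref{sec4} prove the two main theorems, and Section~\ref{exam} gives examples. The first example also shows that the conjecture of \cite{ccmn} fails for velocity-dependent costs.

\section{Standing Assumptions and Preliminaries}\label{prel}

We write $v=(v^x,v^a,v^b)$ for a value of $\dot z$ and put $w:=(v,u)$. The following assumptions are imposed throughout.\\[1ex]
{\bf(H1)} The set $U$ is nonempty and compact, $\varphi$ and $g$ are continuous, and $g$ is Lipschitz continuous in $x$, uniformly in $u\in U$.\\[1ex]
{\bf(H2)} The function $\ell$ is real-valued and continuous. There is $r\ge2$ such that each bounded set of points $z,z'$ admits a constant $\kappa>0$ with
\begin{gather*}
\ell(t,z,v,u)\ge\kappa^{-1}\|v\|^r-\kappa,\\
|\ell(t,z,v,u)-\ell(t',z',v',u)|\le\kappa\big(|t-t'|+\|z-z'\|\big)R^r+\kappa\|v-v'\|R^{r-1},
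\end{gather*}
where $u\in U$ and $R:=1+\|v\|+\|v'\|$.\\[1ex]
In particular, $|\ell|\le\kappa(1+\|w\|)^r$ locally in $z$. Here and below $\kappa$ may change from line to line. Coercivity takes the place of the bound on $(\dot a,\dot b)$ assumed in \cite{ccmn}. We fix a point $u_0\in U$.

A {\em state} is a triple $z=(x,a,b)$ with $\|a_i\|=1$ and with nonnegative {\em slacks} $s_i(z):=b_i-\la a_i,x\ra$. Its active set is $I(z):=\{i\,|\;s_i(z)=0\}$. We call $z$ {\em regular} if no nontrivial nonnegative combination of the vectors $a_i$, $i\in I(z)$, vanishes. This is the condition PLICQ of \cite{ccmn}, and it holds whenever the polyhedron has interior points. Regular states form a relatively open subset of the set of states.

The {\em slack rates} are the linear functions of $w$ given by
\[
\sigma_i(z;w):=v_i^b-\la v_i^a,x\ra-\la a_i,v^x\ra,\quad i=1,\ldots,m.
\]
They can be given arbitrary values by the choice of $v^b$. For $S\subset I(z)$ define the closed set
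\begin{equation}\label{VS}
V_S(z):=\Big\{w\,\Big|\;u\in U,\;\;v_i^a\perp a_i\;\mbox{for all }i,\;\;v^x\in g(x,u)-\cone\{a_i\,|\,i\in S\},\;\;\sigma_i(z;w)=0\;\mbox{for }i\in S\Big\},
\end{equation}
where $\cone$ is the convex conic hull and $\cone\emptyset=\{0\}$. These are the velocities at which only the facets in $S$ may push, and those facets stay in contact. The derivative of an absolutely continuous function vanishes a.e.\ on its zero set. Therefore every feasible pair satisfies
\begin{equation}\label{feas}
\big(\dot z(t),u(t)\big)\in V_{I(z(t))}\big(z(t)\big)\quad\mbox{for a.e. }t\in[0,T].
\end{equation}

\begin{lemma}[\bf transfer of velocities between nearby states]\label{transfer}
Let $z$ be regular. There is $\kappa>0$ with the following property for every state $z'$ close to $z$. We have $I(z')\subset I(z)$, and for each $S\subset I(z')$ and $w'\in V_S(z')$ there is $w\in V_S(z)$ such that $\sigma_i(z;w)=\sigma_i(z';w')$ for all $i$ and
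\[
\|w-w'\|+|\ell(t,z,w)-\ell(t',z',w')|\le\kappa\big(|t-t'|+\|z-z'\|\big)(1+\|w'\|)^r,\quad t,t'\in[0,T].
\]
\end{lemma}
{\bf Proof.} The inclusion of the active sets follows from continuity of the slacks. By regularity and compactness, $\sum\eta_i\le\kappa\|\sum\eta_ia_i'\|$ for all $\eta\ge0$ supported in $I(z)$ and all $a'$ close to $a$. Hence the multipliers in $v'^x=g(x',u)-\sum_{i\in S}\eta_ia_i'$ are bounded by $\kappa(1+\|w'\|)$. Keep $u$ and $\eta$, put
\[
v^x:=g(x,u)-\sum_{i\in S}\eta_ia_i,\qquad v_i^a:=v_i'^a-\la v_i'^a,a_i\ra a_i,
\]
and choose $v^b$ to match the slack rates. Since $\la v_i'^a,a_i\ra=\la v_i'^a,a_i-a_i'\ra$, we get $\|w-w'\|\le\kappa\|z-z'\|(1+\|w'\|)$. Now apply (H2). \h

\medskip
For a function $f$ we put $\co f(w):=\inf\{c\,|\;(w,c)\in\co{\rm epi}\,f\}$, and $\clco f$ denotes its closed convex envelope.

We use two standard facts about o-minimal structures on the real field, the smallest of which consists of the semialgebraic sets; see \cite{vdd}. First, a set described by a first-order formula involving definable sets is definable. By Carath\'eodory's theorem this applies to convex hulls, also in families with parameters. Second, a definable set has finitely many connected components, so it cannot be countably infinite.

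\section{Loops and the Relaxed Integrand}\label{loops}

Fix $t$ and a state $z$, and let $I:=I(z)$. For a triple $e=(\tau,w,c)$, whose components record duration, displacement, and cost, put $\sigma e:=(\sigma_i(z;w))_{i\in I}\in\R^I$. Consider the cones
\[
E_S:=\big\{\tau(1,w,c)\,\big|\;\tau\ge0,\;w\in V_S(z),\;c\ge\ell(t,z,w)\big\},\quad S\subset I.
\]

\begin{definition}[\bf paths and loops]
A {\sc path} consists of vertices $s^0,\ldots,s^M\in\R^I_+$, labels $S_k\subset I$, and steps $e_k\in E_{S_k}$ such that
\begin{equation}\label{path}
s^k=s^{k-1}+\sigma e_k\quad\mbox{and}\quad s_i^k=0\;\mbox{ for }\;i\in S_k,\qquad k=1,\ldots,M.
\end{equation}
Its {\sc value} is $e_1+\ldots+e_M$. A {\sc relaxed path} is defined in the same way with $e_k\in\co E_{S_k}$. A {\sc loop} is a path with $s^0=s^M=0$.
\end{definition}

Both ends of a step labeled $S$ lie in the face $\{s\,|\;s_i=0,\;i\in S\}$. Steps labeled $\emptyset$ are called {\em free}. Any $s,s'\in\R^I_+$ are joined by a free step $e$ with
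\begin{equation}\label{free}
\|e\|\le\kappa\|s-s'\|.
\end{equation}
Indeed, take the duration $\|s-s'\|$, $u=u_0$, $v^x=g(x,u_0)$, $v^a=0$, and slack rates forming a unit vector in the required direction.

Loops can be rescaled and concatenated, so their values form a convex cone ${\cal L}={\cal L}(t,z)\subset\ker\sigma$. Define
\begin{equation}\label{L}
L(t,z,w):=\inf\big\{c\,\big|\;(1,w,c)\in\cl{\cal L}(t,z)\big\}.
\end{equation}
This function is convex and lower semicontinuous in $w$. By Jensen's inequality it inherits the lower bound in (H2), and it is finite only if $u\in\co U$.

It is also Borel measurable over the regular states. To see this, apply Lemma~\ref{transfer} to each step of a loop at $(t',z')$, where $I(z')=I(z)$. The result is a loop at $(t,z)$. For loops of duration one and bounded cost, coercivity shows that the value changes by $O(|t-t'|+\|z-z'\|)$. Thus $L$ is jointly lower semicontinuous over each set of regular states with a given active set.

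\begin{lemma}[\bf homogeneous potentials]\label{pot}
Let $\lambda$ be a linear functional that is nonnegative on ${\cal L}$. Then there is a Lipschitz continuous and positively homogeneous function $\phi\colon\R^I_+\to\R$ such that
\begin{equation}\label{sub}
\phi(s')-\phi(s)\le\lambda(e)
\end{equation}
whenever $e$ is the value of a relaxed path from $s$ to $s'$.
\end{lemma}
{\bf Proof.} Let $\phi(s)$ be the infimum of $\lambda$ over the values of paths from $0$ to $s$. Then $\phi(0)=0$, and concatenation gives $\phi(s')\le\phi(s)+\lambda(e)$ for ordinary paths. Together with \eqref{free}, this shows that $\phi$ is finite and Lipschitz continuous. Homogeneity follows by rescaling.

It remains to treat a single relaxed step $e=e_1+\ldots+e_p$ from $s$ to $s'$, where $e_l\in E_S$. Define $y\in\R^I_+$ by $y_i:=0$ for $i\in S$ and $y_i:=\sum_l\|\sigma e_l\|$ otherwise. Start at $s+y/k$ and repeat the steps $e_1/k,\ldots,e_p/k$ exactly $k$ times. All vertices stay in the face of $S$. So this is a path with value $e$ that ends at $s'+y/k$. Letting $k\to\infty$ gives \eqref{sub}. \h

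\medskip
The {\em relaxation} of $J$ is $\bar J[z,u]:=\inf\liminf_kJ[z^k,u^k]$. The infimum is taken over feasible sequences with $z^k\to z$ uniformly and $u^k\to u$ weakly in $L^2$.

\begin{theorem}[\bf integral representation]\label{rep}
Assume {\rm(H1)} and {\rm(H2)}. Let $z(\cdot)$ be a $W^{1,2}$-arc of regular states with $z(0)=z_0$, and let $u(\cdot)\in L^2$. Then
\begin{equation}\label{Jbar}
\bar J[z,u]=\varphi\big(x(T)\big)+\int_0^TL\big(t,z(t),\dot z(t),u(t)\big)dt.
\end{equation}
\end{theorem}
{\bf Proof.} Write $w:=(\dot z,u)$, $s(t):=s(z(t))$, and $L(t):=L(t,z(t),w(t))$. The terminal cost is continuous and can be ignored.\\[1ex]
{\bf Step~1:} {\em Lower estimate.} Take a feasible sequence converging to $(z,u)$ whose costs have a finite limit. Denote its velocities, slacks, and running costs by $w^k$, $s^k$, and $\ell^k$. By (H2), along a subsequence the measures $\ell^kdt$ and $(1+\|w^k\|)^rdt$ converge weakly$^*$ to some $\mu$ and $\nu$. Since $\mu\ge-\kappa\,dt$, the limit of the costs is at least $\int_0^T\mu'(t)dt$, where $\mu'$ is the density of the absolutely continuous part.

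Fix $t_0\in(0,T)$ that is a Lebesgue point of $u$ and a point of differentiability of $z$ and of the distribution functions of $\mu$ and $\nu$. Let $I:=I(z(t_0))$. The slacks are nonnegative, so $s_I(t_0+h)=o(h)$. Take any $\lambda$ that is nonnegative on ${\cal L}(t_0,z(t_0))$, and let $\phi$ be its potential.

Let $h>0$ be small and $k$ large. For a.e.\ $t\in[t_0,t_0+h]$, use \eqref{feas} and Lemma~\ref{transfer} to transfer $w^k(t)$ to the state $z(t_0)$ with the label $I(z^k(t))$. A short step from $s^k_I(t)$ with the transferred velocity satisfies \eqref{path}, because the coordinates outside the label are positive. Its direction is $\dot s^k_I(t)$. Since $\phi$ is Lipschitz continuous, \eqref{sub} yields
\[
\frac d{dt}\phi\big(s_I^k(t)\big)\le\lambda\big(1,w^k(t),\ell^k(t)\big)+\ve_h\big(1+\|w^k(t)\|\big)^r\quad\mbox{a.e.},
\]
where $\ve_h\to0$ as $h\downarrow0$ and $\ve_h$ does not depend on $k$. Choose $h$ so that $t_0+h$ is not an atom of $\nu$. Integrate over $[t_0,t_0+h]$, let $k\to\infty$, divide by $h$, and let $h\downarrow0$. We obtain $\lambda(1,w(t_0),\mu'(t_0))\ge0$. By the bipolar theorem this triple belongs to $\cl{\cal L}$. Hence $\mu'\ge L$ a.e.\\[1ex]
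{\bf Step~2:} {\em Inserting one loop.} Suppose that the integral in \eqref{Jbar} is finite, so that $\Theta:=(1+\|w\|)^r+|L|$ is integrable. Fix $\ve\in(0,1/2)$. We construct functions $(a^\ve,s^\ve,\eta^\ve,u^\ve)$ satisfying
\begin{equation}\label{compl}
\|a_i^\ve\|=1,\quad s_i^\ve\ge0,\quad\eta_i^\ve\ge0,\quad\eta_i^\ve s_i^\ve=0,\quad u^\ve\in U.
\end{equation}
For a position $y\in\R^n$ they determine the velocity $W(t,y):=(v^x,\dot a^\ve,v^b,u^\ve)$, where
\[
v^x:=g(y,u^\ve)-\sum_i\eta_i^\ve a_i^\ve,\qquad v_i^b:=\dot s_i^\ve+\la\dot a_i^\ve,y\ra+\la a_i^\ve,v^x\ra.
\]
Put $\widetilde w(t):=W(t,x(t))$.

Let $t_0\in(0,T)$ be a Lebesgue point of $w$, $L$, and $\Theta$. Choose a loop at $(t_0,z(t_0))$ with steps $\tau_k(1,w_k,c_k)$ whose value $(1,\bar w,\bar c)$ is within $\ve$ of $(1,w(t_0),L(t_0))$. On $\Delta:=[t_0,t_0+h]$ define a piecewise affine pair $(\widetilde a,s^\ve)$ starting from $(a,s)(t_0)$, as follows.
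\begin{itemize}
\item Run the $k$th step for the time $(1-\ve)h\tau_k$. During this time let $\widetilde a$ have the velocity $v_k^a$ and let $\dot s_i^\ve=\sigma_i(z(t_0);w_k)$ for all $i$. Take as $u^\ve$ the control of $w_k$, and as $\eta^\ve$ multipliers representing $v_k^x$ in \eqref{VS}.
\item During the remaining time $\ve h$, put $\eta^\ve=0$ and $u^\ve=u_0$, and move $(\widetilde a,s^\ve)$ affinely to $(a,s)(t_0+h)$.
\end{itemize}
Finally, set $a_i^\ve:=\widetilde a_i/\|\widetilde a_i\|$.

For small $h$, conditions \eqref{compl} hold and $(a^\ve,s^\ve)$ is within $\ve$ of $(a,s)$ on $\Delta$. On the $k$th step, $\widetilde w\to w_k$ uniformly as $h\downarrow0$, since $v_k^a$ is tangent to the unit spheres. The gap closed in the last part has size at most $\kappa\ve h(1+\|w(t_0)\|)$, so $\|\widetilde w\|\le\kappa(1+\|w(t_0)\|)$ there. Consequently, for all sufficiently small $h$,
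\begin{equation}\label{local}
\Big\|\int_\Delta(\widetilde w-w)dt\Big\|\le\kappa\ve\int_\Delta\Theta\,dt,\qquad\int_\Delta\ell(t,z,\widetilde w)dt\le\int_\Delta L\,dt+\kappa\ve\int_\Delta\Theta\,dt,
\end{equation}
where $\kappa$ does not depend on $t_0$ or $\ve$.\\[1ex]
{\bf Step~3:} {\em Upper estimate.} By Vitali's covering theorem, choose finitely many disjoint intervals $\Delta$ as above, of length at most $\ve$, such that the integral of $\Theta$ over their complement is at most $\ve$. On the complement put $(a^\ve,s^\ve,\eta^\ve,u^\ve):=(a,s,0,u_0)$, which gives $\|\widetilde w\|\le\kappa(1+\|w\|)$ there. Summing \eqref{local}, we get
\[
\int_0^T\ell(t,z,\widetilde w)dt\le\int_0^TL\,dt+\kappa\ve.
\]
Thus $\widetilde w$ is bounded in $L^r$ as $\ve\downarrow0$. The first estimate in \eqref{local}, with H\"older's inequality on an incomplete interval, shows that $\int_0^t(\widetilde w-w)\to0$ uniformly in $t$. In particular, $u^\ve\to u$ weakly.

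Let $x^\ve$ solve $\dot x^\ve=g(x^\ve,u^\ve)-\sum\eta_i^\ve a_i^\ve$ with $x^\ve(0)=x(0)$, and put $b_i^\ve:=s_i^\ve+\la a_i^\ve,x^\ve\ra$. By \eqref{compl}, the pair $(z^\ve,u^\ve)$ with $z^\ve:=(x^\ve,a^\ve,b^\ve)$ is feasible. Gronwall's lemma gives $x^\ve\to x$, and hence $z^\ve\to z$, uniformly. The velocity $W(t,x^\ve(t))$ of this pair differs from $\widetilde w$ by at most $\kappa\|x^\ve-x\|_\infty(1+\|\widetilde w\|)$. By (H2), its integral cost differs from $\int_0^T\ell(t,z,\widetilde w)dt$ by $o(1)$. This completes the proof. \h

\section{Finite Formulas for at Most Three Active Facets}\label{three}

Definition \eqref{L} involves loops with arbitrarily many steps. We now remove this infinite-dimensional feature. Fix $(t,z)$ and drop it from the notation. Let $\ell_S$ be equal to $\ell$ on $V_S$ and to $\infty$ elsewhere. Let $X$ be the union of the coordinate half-axes of $\R^I_+$, that is, the set of its points with at most one nonzero coordinate.

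\begin{theorem}[\bf finite relaxation formulas]\label{finite}
Assume {\rm(H1)} and {\rm(H2)}, and let $z$ be a regular state with $|I|\le3$. Then
\[
L(w)=\clco\ell^\sharp(w)\;\mbox{ if }\;\sigma_i(w)=0\;\mbox{ for all }\;i\in I,\qquad L(w)=\infty\;\mbox{ otherwise},
\]
where $\ell^\sharp$ is defined as follows.

{\bf(i)} If $|I|\le1$, then $\ell^\sharp:=\min\{\ell_\emptyset,\ell_I\}$.

{\bf(ii)} If $|I|=2$, say $I=\{1,2\}$, then $\ell^\sharp:=\min\{f,\ell_{\{1\}},\ell_{\{2\}},\ell_{\{1,2\}}\}$, where
\[
f(w):=\co\ell_\emptyset(w)\;\mbox{ if }\;\sigma_1(w)\sigma_2(w)\le0,\qquad f(w):=\infty\;\mbox{ otherwise}.
\]

{\bf(iii)} If $|I|=3$, then
\[
\ell^\sharp(w):=\inf\sum_{k=1}^7\tau_k\co\ell_{S_k}(w_k),
\]
with $0\cdot\infty:=0$. The infimum is taken over $\tau_k\ge0$, $w_k$, $S_k\subset I$, and $s^0,\ldots,s^7\in\R^I_+$ satisfying
\[
\sum_k\tau_k=1,\quad\sum_k\tau_kw_k=w,\quad s^0,s^7\in X,\quad s^k_i=s^{k-1}_i+\tau_k\sigma_i(w_k)\;\;(i\in I),\quad s_i^k=0\;\;(i\in S_k).
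\]
\end{theorem}

The proof has two ingredients. A homogeneous potential agrees with a linear function on $X$, which makes the order of paths between the axes irrelevant. In addition, in dimension three such paths can be shortened. We begin with the second fact.

\begin{lemma}[\bf reduction to seven steps]\label{seven}
Let $|I|=3$, and let ${\cal T}$ be the cone of values of relaxed paths with both ends in $X$ and at most seven steps. Then the value of every relaxed path with both ends in $X$ belongs to $\co{\cal T}$.
\end{lemma}
{\bf Proof.} We use induction on the number $M$ of steps, and we may suppose that $M\ge8$. If an inner vertex belongs to $X$, split the path there. If two consecutive steps have the same label $S$, merge them, which is possible since $\co E_S$ is a convex cone. In both cases the induction hypothesis applies.

In the remaining case, each inner vertex $s^k$ has at most one zero coordinate. The labels $S_k\ne S_{k+1}$ are both contained in its set of zero coordinates, so one is empty and the other is a singleton. Thus free steps alternate with steps that have singleton labels. Moreover, each inner vertex has exactly one zero coordinate, the one prescribed by the adjacent nonempty label.

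For $\delta\in\R^M$ put $y^k:=\sum_{l\le k}\delta_l\,\sigma e_l$, and consider the homogeneous linear system
\[
\sum_{k=1}^M\delta_k=0,\qquad y^M=0,\qquad y_i^k=0\;\mbox{ whenever }\;1<k<M\;\mbox{ and }\;S_k=\{i\}.
\]
It has at most $1+3+\lceil(M-2)/2\rceil$ equations. This is less than $M$ for $M\ge8$, so there is a solution $\delta\ne0$.

Replace each $e_k$ by $(1+\theta\delta_k)e_k$. The ends of the path stay fixed, and the inner vertices become $s^k+\theta y^k$. The equalities in \eqref{path} hold for all real $\theta$. For $k=1$ this is automatic, and for $k>1$ it follows from the system. So we have a relaxed path as long as all factors $1+\theta\delta_k$ and all coordinates of the vertices are nonnegative.

These conditions define an interval $[\theta_-,\theta_+]$. It is bounded because $\delta$ has entries of both signs. It contains $0$ in its interior because the zero coordinates of the vertices do not move. At each endpoint $\theta_\pm$, either a step vanishes, or an inner vertex acquires a second zero coordinate and thus belongs to $X$. Delete the step in the first case and split the path in the second. By induction, the values at $\theta_\pm$ belong to $\co{\cal T}$. The value is affine in $\theta$, so the same is true at $\theta=0$. \h

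\medskip\noindent
{\bf Proof of Theorem~\ref{finite}.}\\[1ex]
{\bf Step~1:} {\em Paths between the axes can be mixed freely.} Let ${\cal T}$ be any cone of values of relaxed paths with both ends in $X$ such that ${\cal L}\subset\co{\cal T}$. We claim that
\begin{equation}\label{key}
\cl{\cal L}=\ker\sigma\cap\clco{\cal T}.
\end{equation}
The inclusion ``$\subset$'' is clear. For the converse, let $\lambda$ be nonnegative on ${\cal L}$ and take $\phi$ from Lemma~\ref{pot}. Let $p_i$ be the value of $\phi$ at the $i$th coordinate vector. By homogeneity, $\phi(s)=\la p,s\ra$ on $X$. Hence \eqref{sub} gives
\[
\lambda(e)\ge\la p,\sigma e\ra\quad\mbox{for all }e\in{\cal T}.
\]
This linear inequality extends to $\clco{\cal T}$. Therefore $\lambda$ is nonnegative on the right-hand side of \eqref{key}, and the bipolar theorem proves the claim.\\[1ex]
{\bf Step~2:} {\em Choice of ${\cal T}$.} In case (i) take ${\cal T}:=E_\emptyset\cup E_I$. In case (ii) take
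\[
{\cal T}:=\big\{e\in\co E_\emptyset\,\big|\;(\sigma e)_1(\sigma e)_2\le0\big\}\cup E_{\{1\}}\cup E_{\{2\}}\cup E_{\{1,2\}}.
\]
In both cases each $e\in{\cal T}$ is the value of a one-step relaxed path from the negative part of $\sigma e$ to its positive part, and both points belong to $X$.

The inclusion ${\cal L}\subset\co{\cal T}$ is obvious in case (i). In case (ii), merge all consecutive free steps of a loop. Every vertex then lies on the boundary of the quadrant, which is $X$. The difference of two points of $X$ has coordinates with nonpositive product, so every step belongs to ${\cal T}$. In case (iii) take ${\cal T}$ from Lemma~\ref{seven}.\\[1ex]
{\bf Step~3:} {\em Passing to epigraphs.} In each case the nonzero elements of ${\cal T}$ have positive duration. The section $\{(w,c)\,|\;(1,w,c)\in{\cal T}\}$ lies between the strict epigraph and the epigraph of $\ell^\sharp$. Hence the corresponding section of $\clco{\cal T}$ is the epigraph of $\clco\ell^\sharp$. The theorem now follows from \eqref{L} and \eqref{key}. \h

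\begin{corollary}[\bf definability and a finite optimality test]\label{cor}
Assume {\rm(H1)} and {\rm(H2)}.

{\bf(i)} If $\ell$, $g$, and $U$ are definable in an o-minimal structure, then so is the restriction of $L(t,z,w)$ to regular states with at most three active facets. In particular, this restriction is semialgebraic for semialgebraic data.

{\bf(ii)} Let $(\bar z,\bar u)$ be a feasible pair with regular states and finite cost. Suppose that it minimizes $J$ among feasible pairs with $z$ uniformly close to $\bar z$. Then it minimizes the right-hand side of \eqref{Jbar} among all $u\in L^2$ and all $W^{1,2}$-arcs of states that start at $z_0$ and are uniformly close to $\bar z$. Moreover, $\ell=\clco\ell^\sharp$ at $(t,\bar z(t),\dot{\bar z}(t),\bar u(t))$ for a.e.\ $t$ with $|I(\bar z(t))|\le3$.
\end{corollary}
{\bf Proof.} For each of the finitely many active sets, Theorem~\ref{finite} describes $L$ by a first-order formula in the data. This gives (i).

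In (ii), arcs of states close to $\bar z$ are regular. Theorem~\ref{rep} shows that their relaxed cost is at least $J[\bar z,\bar u]$. On the other hand, $L\le\ell$ a.e.\ along $(\bar z,\bar u)$, because \eqref{feas} provides a one-step loop. So equality holds a.e., and both assertions follow. \h

\section{Nonexistence of a Finite Formula for Four Active Facets}\label{sec4}

With four slacks, a path can pass directly from one facet of the orthant to another without meeting an axis. It can therefore circulate while carrying two independent quantities. We use their ratio to count the turns.

\begin{theorem}[\bf a relaxed integrand that is not definable]\label{four}
Let $g$ and $U$ satisfy {\rm(H1)}, and let $z$ be a regular state with at least four distinct active normals. Then there is a nonnegative polynomial $\ell=\ell(w)$ of degree $14$ that satisfies {\rm(H2)} and for which
\[
\Pi:=\big\{w\,\big|\;L(t,z,w)=0\big\}
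\]
is a two-dimensional compact convex set with a countably infinite set of extreme points. In particular, $L(t,z,\cdot)$ is not definable in any o-minimal structure on the real field.
\end{theorem}
{\bf Proof.} We proceed in five steps.\\[1ex]
{\bf Step~1:} {\em Construction of the cost.} Let $a_1,\ldots,a_4$ be distinct active normals. By regularity no two of them are opposite, so any two are linearly independent. We may also assume that
\begin{equation}\label{indep}
A:=a_1+a_3\quad\mbox{and}\quad B:=\tfrac12a_1+a_2+a_3+a_4\quad\mbox{are linearly independent}.
\end{equation}
Indeed, if this failed both before and after exchanging the indices $1$ and $3$, then $a_1-a_3$ would be parallel to $a_1+a_3$.

Consider seven moves with the labels $S_j$ and the slack rates $\xi_j\in\R^4$ listed below. The last two columns are used in Step~3.
\begin{equation}\label{table}
\begin{array}{c|c|c||c|c}
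j&S_j&\xi_j&\mbox{forms giving $\psi$ on the face of }S_j&\gamma_j\\\hline
1&\{4\}&(-1,0,1,0)&\mbox{all }P_l&0\\
2&\{1\}&(0,-1,0,1)&P_0\mbox{ and all }Q_l&-1\\
3&\{2\}&(1,0,-1,1)&P_k\mbox{ and all }Q_l&k\\
4&\{3\}&(0,1,0,-1)&\mbox{all }P_l&0\\
5&\emptyset&(1,0,0,0)&\mbox{all }P_l\mbox{ and }Q_l&-k(k+1)/2\\
6&\emptyset&(-1,0,0,0)&\mbox{all }P_l\mbox{ and }Q_l&0\\
7&\{1,3\}&(0,-1,0,-1)&P_0&0
\end{array}
\end{equation}
Define $w_j$ by $u=u_0$, $v^a=0$, and $v^x=g(x,u_0)-\sum_{i\in S_j}a_i$. Choose its component $v^b$ so that the first four slack rates form $\xi_j$ and all the others equal $\la\rho,\xi_j\ra$, where $\rho:=(1,2,3,4)$. Note that $\la\rho,\xi_j\ra\ne0$ for every $j$. Then $w_j\in V_{S_j}$. Put
\[
\ell(w):=\prod_{j=1}^7\|w-w_j\|^2.
\]
This polynomial satisfies (H2) with $r=14$.

We claim that $w_j\in V_S$ implies $S\supset S_j$. There is nothing to prove for $j=5,6$. The slack rates must vanish on $S$, which gives $S\subset\{2,4\}$ for $j=1,3$ and $S\subset\{1,3\}$ for $j=2,4,7$. The claim then follows from $\sum_{i\in S_j}a_i\in\cone\{a_i\,|\,i\in S\}$ and the pairwise linear independence of the normals. Since the sets $V_S$ are closed, there is $\delta_0>0$ such that
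\begin{equation}\label{detect}
w\in V_S,\quad\|w-w_j\|<\delta_0\quad\Longrightarrow\quad S\supset S_j.
\end{equation}
If the moves are used for total times $\tau_1,\ldots,\tau_7$, then the closing condition $\sum\tau_j\xi_j=0$ is equivalent to
\begin{equation}\label{balance}
\tau_1=\tau_3,\qquad\tau_6=\tau_5,\qquad\tau_7=\tfrac12\tau_3,\qquad\tau_4=\tau_2+\tfrac12\tau_3.
\end{equation}
In this case the triple $(\tau_5,\tau_3,\tau_2)$ determines all the times, and their sum is $2\tau_5+3\tau_3+2\tau_2$.\\[1ex]
{\bf Step~2:} {\em Loops of zero cost.} We display only the first four slacks. Along the paths below, every other active slack equals $\la\rho,(s_1,\ldots,s_4)\ra\ge0$. Move~5 leads from the origin to $(1,0,0,0)$ in time $1$. Moves $1,2,3,4$, used for the times $1,l,1,l+1$, make the turn
\[
(1,l,0,0)\to(0,l,1,0)\to(0,0,1,l)\to(1,0,0,l+1)\to(1,l+1,0,0),
\]
and each of them stays in the face required by its label. Make these turns for $l=0,\ldots,M-1$, but stop the very last move halfway, at $(1,M/2,0,M/2)$. Then use move~6 for time $1$ and move~7 for time $M/2$. For every integer $M\ge0$ this gives a loop of zero cost with
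\begin{equation}\label{gen}
(\tau_5,\tau_3,\tau_2)=\big(1,\,M,\,M(M-1)/2\big).
\end{equation}
{\bf Step~3:} {\em A family of potentials.} Fix an integer $k\ge1$ and put $q_l:=l(l-1)/2-kl$. Then $q_{l+1}-q_l=l-k$, and so $0=q_0\ge\ldots\ge q_k=-k(k+1)/2$. Let $\psi\colon\R^4_+\to\R$ be the minimum of the linear forms
\begin{align*}
P_l(s)&:=q_l(s_1+s_3)+l(s_2+s_4),&&0\le l\le k,\\
Q_l(s)&:=q_ls_1+(l+1)s_2+q_{l+1}s_3+ls_4,&&0\le l<k.
\end{align*}
They satisfy the identities
\[
Q_l-P_l=s_2-(k-l)s_3,\qquad Q_l-P_{l+1}=(k-l)s_1-s_4.
\]
Hence, on the face of $S_j$, the function $\psi$ is the minimum of just the forms listed in row $j$ of \eqref{table}. For row~7, use instead that all the forms are nonnegative on that face and $P_0=0$.

Every form listed in row $j$ takes a value at least $\gamma_j$ at $\xi_j$. Indeed,
\[
P_l(\xi_1)=P_l(\xi_4)=0,\qquad Q_l(\xi_2)=-1,\qquad Q_l(\xi_3)=q_l-q_{l+1}+l=k=P_k(\xi_3),
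\]
and rows 5 and 6 follow from the bounds on $q_l$. Now consider a step of a path with duration $\tau$ and velocity $w$, where $\|w-w_j\|<\delta\le\delta_0$. By \eqref{detect}, its ends $s$ and $s'$ lie in the face of $S_j$. Therefore
\begin{equation}\label{incr}
\psi(s')-\psi(s)\ge\tau(\gamma_j-\kappa\delta),
\end{equation}
where $\psi$ is applied to the first four slacks and $\kappa$ depends on $k$ but not on $\delta$. For an arbitrary step, Lipschitz continuity gives $|\psi(s')-\psi(s)|\le\kappa\tau\|w\|$.\\[1ex]
{\bf Step~4:} {\em Inequalities satisfied on $\Pi$.} Let $\bar w\in\Pi$, and take a sequence of loops whose values tend to $(1,\bar w,0)$. For each $\delta>0$, the ratio $(1+\|w\|)/\ell(w)$ is bounded outside the $\delta$-balls around the points $w_j$. We can thus let $\delta\downarrow0$ so slowly along the sequence that the sum of $\tau(1+\|w\|)$ over the steps outside these balls tends to zero.

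Along a subsequence, the total duration of the steps in the $j$th ball tends to some $\tau_j\ge0$. Then $\sum\tau_j=1$, $\sum\tau_jw_j=\bar w$, and \eqref{balance} holds. The increments of $\psi$ around a loop add up to zero, so \eqref{incr} gives $\sum\gamma_j\tau_j\le0$ in the limit. This means that
\begin{equation}\label{ineq}
\tau_2\ge k\tau_3-\frac{k(k+1)}2\,\tau_5\quad\mbox{for all }k=0,1,2,\ldots,
\end{equation}
the case $k=0$ being trivial.\\[1ex]
{\bf Step~5:} {\em Identification of $\Pi$.} Let $K$ be the cone of triples $(\tau_5,\tau_3,\tau_2)\in\R^3_+$ that satisfy \eqref{ineq}. At the point \eqref{gen}, the left-hand side of \eqref{ineq} exceeds the right-hand side by $(M-k)(M-k-1)/2$. So the section $\tau_5=1$ of $K$ is the region above the polygonal line through the points $(M,M(M-1)/2)$, $M=0,1,\ldots$. If $\tau_5=0$, then \eqref{ineq} forces $\tau_3=0$. Thus $K$ is the closed convex cone generated by the points \eqref{gen}. Its extreme rays are the rays through these points and their limit, the ray through $(0,0,1)$.

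The set $\Pi$ is closed and convex. By Steps~2 and 4, it is therefore the image of the compact section $K\cap\{2\tau_5+3\tau_3+2\tau_2=1\}$ under the map $\tau\mapsto\sum\tau_jw_j$, with the other times given by \eqref{balance}. The $v^x$-component of this map is
\[
g(x,u_0)-\tau_2A-\tau_3B,
\]
so the map is injective on the section by \eqref{indep}. Hence $\Pi$ is two-dimensional and compact, and its set of extreme points is countably infinite. If $L(t,z,\cdot)$ were definable, then so would be $\Pi$ and its set of extreme points, which is impossible. \h

\section{Illustrative Examples}\label{exam}

In all the examples below $g\equiv0$, $U=\{0\}$, and $T=1$. The first one compares $L$ with the integrand of $(R)$.

\begin{example}[\bf one facet and the relaxation conjecture]\rm
Let $n=m=1$, $\varphi\equiv0$, and $z_0=(0,-1,0)$. Then $a\equiv-1$, and the slack is $x+b$. Take
\[
\ell:=\big(\dot x^2+\dot a^2+(\dot x+\dot b)^2\big)^2-5\dot x(\dot x+\dot b)^2.
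\]
The last term vanishes on $V_\emptyset\cup V_{\{1\}}$. By \eqref{feas}, the constant arc is the unique global minimizer of $(P)$, with cost zero. The first term is convex, so Theorem~\ref{finite}(i) gives $L=\ve^4$ at contact for $(\dot x,\dot a,\dot b)=(\ve,0,-\ve)$ with $\ve\ge0$.

Problem $(R)$ instead retains all velocities with $\dot x\ge0$ at contact. We have $\ell=-1$ at $(1,0,0)$ and at $(1,0,-2)$, while $\ell=0$ at the origin. Hence the arc $x=\ve t$, $b=-\ve t$ has cost at most $-\ve$ in $(R)$ for $0<\ve\le1$. These arcs tend to the constant arc in $W^{1,\infty}$ as $\ve\downarrow0$. So a global minimizer of $(P)$ need not be a relaxed local minimizer in the sense of \cite{ccmn}, contrary to the conjecture made there. This conclusion also holds, by the same argument, for the bounded cost $\min\{\ell,1\}$.
\end{example}

The next example shows that the recipe for one facet cannot be used for two.

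\begin{example}[\bf two facets and the order of pushes]\rm
Let $n=m=2$, $a_1=(-1,0)$, and $a_2=(0,-1)$, with both facets active. Define $w_1,w_2,w_3$ by $v^a=0$ and
\[
(v^x;\sigma)=(1,0;\,0,1),\qquad(0,1;\,1,0),\qquad(0,0;\,-1,-1),
\]
respectively, and put $\ell:=\prod_{j=1}^3\|w-w_j\|^2$. These velocities belong to $V_{\{1\}}$, $V_{\{2\}}$, and $V_\emptyset$. Their barycenter has zero slack rates, and $\clco\min_S\ell_S$ vanishes there.

However, $\co\ell_\emptyset\ge\|w-w_3\|^2$, and $w_3$ has positive distance from the set $\{\sigma_1\sigma_2\le0\}$. This set contains every $V_S$ with $S\ne\emptyset$. It follows that the function $\ell^\sharp$ of Theorem~\ref{finite}(ii) is bounded below by a positive multiple of the squared distance to the segment $[w_1,w_2]$. This minorant is convex, and $\sigma_1+\sigma_2=1$ on the segment. Hence $\inf_wL(w)>0$.
\end{example}

Finally, the polygon of Theorem~\ref{four} can be seen in the optimal values of the original problem.

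\begin{example}[\bf four facets and optimal values]\rm
Let $n\ge2$ and $m=4$, and let $z_0=(x_0,a_0,b_0)$ be regular with four distinct active normals. Take $\ell$ and $\Pi$ from Theorem~\ref{four}. The projection $\Pi^x$ of $\Pi$ onto the $v^x$-space is injective by Step~5, so it is also a polygon with infinitely many vertices. Consider $(P)$ with the polynomial running cost $\ell(w)+\|s(z)\|^2$ and the terminal cost $\|x(1)-y\|^2$. We claim that
\[
\inf(P)=0\quad\Longleftrightarrow\quad y\in x_0+\Pi^x.
\]
First note that the vectors $w_j$, and hence $\Pi$, are the same at all states with $a=a_0$ and $s=0$.

Suppose that the costs of a feasible sequence tend to zero. Since $\ell$ is coercive and $\ell\ge\|v^a\|^{14}$, a subsequence converges uniformly to a $W^{1,2}$-arc with $a\equiv a_0$, $s\equiv0$, and $x(1)=y$. Theorem~\ref{rep} gives $\dot x\in\Pi^x$ a.e., and so $y-x_0\in\Pi^x$. Conversely, if $y-x_0\in\Pi^x$, apply Theorem~\ref{rep} to the arc whose constant velocity is the corresponding point of $\Pi$.
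\end{example}

\end{document}
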